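\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\BL}{\mathfrak{B}_p|_{[1,L]}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\dnu}{n_{\mathrm{u}}}
\newcommand{\dny}{n_{\mathrm{y}}}
\newcommand{\dnw}{n_{\mathrm{w}}}
\newcommand{\dnp}{n_{\mathrm{p}}}

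\title{A Short Proof of the Fundamental Lemma for\\
Linear Parameter-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Willems' Fundamental Lemma recovers the laws of a controllable linear system from one experiment. Verhoek, T\'oth, Haesaert and Koch formulated it for Linear Parameter-Varying (LPV) systems with dynamic meromorphic scheduling dependence. We give a short, elementary proof. For a structurally reachable system with persistently exciting input and scheduling, the laws obeyed by the data are those of the system. They determine the finite-horizon behaviour for almost every scheduling signal, and we identify the exceptions, which the original statement overlooks. Exciting all meromorphic coefficients takes an infinite record. For a finite-dimensional class of coefficients, the same proof gives a sufficient rank test on finitely many input and scheduling samples.
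\end{abstract}

\section{Introduction}
\noindent Many data-driven methods replace a model by a Hankel matrix of measurements. For \emph{Linear Time-Invariant} (LTI) systems, this is justified by the \emph{Fundamental Lemma} of Willems et al.\ \cite{Willems}. If a controllable system of order $n$ receives an input that is \emph{Persistently Exciting} (PE) of order $L+n$, then the measured windows of length $L$ span all trajectories of that length. Van Waarde et al.\ \cite{Waarde} gave a state-space proof, and Berberich et al.\ \cite{Berberich} gave a quantitative one that builds on Green and Moore \cite{Green}. Both rely on the Cayley--Hamilton theorem, which does not apply to products of varying state matrices.

Verhoek et al.\ \cite[Thm.~2]{Verhoek} stated the lemma for \emph{Linear Parameter-Varying} (LPV) systems whose coefficients are meromorphic functions of shifted scheduling samples. Their proof adapts that of \cite{Willems}. It computes the dimension of the annihilators from the structure indices of a minimal kernel representation, and then cancels common factors in a non-commutative polynomial ring. The cancellation starts from a complex root, which a polynomial such as $\xi-p$ does not have. For the narrower class of shifted-affine dependence, a data-driven predictor appears in \cite{Abbas} and a necessary and sufficient rank test in \cite{Markovsky}. We know of no other proof for meromorphic dependence.

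The proof given here has two steps. Take a law that the data obey and consider its residual along an arbitrary trajectory. First, eliminating the $n$ states from $n+1$ consecutive residuals leaves an expression in the input, which PE forces to vanish. The residual therefore satisfies a homogeneous scalar recursion. Second, such a residual stays zero on every trajectory that starts from rest, and by reachability these are all the trajectories we need. No dimension formula, kernel representation, polynomial factorisation or observability is used. Compared with the LTI proof of \cite{Waarde}, the Cayley--Hamilton theorem and both back-substitutions disappear.

The ingredients have precedents. Shifting a law $n$ times comes from \cite{Willems,Waarde}. Eliminating the state, and propagating zeros through the resulting recursion, both occur in \cite{Green}, the latter in an argument for a converse statement (see \cite[Appendix]{Berberich}). The second step is an instance of the classical principle that a controllable system has no autonomous variable \cite{Fliess}. Our contribution is to combine these ideas into an argument that does not need constant coefficients.

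We prove the kernel identity of \cite[Thm.~2]{Verhoek} under weaker hypotheses. Two features of the printed statement cannot be kept. Its span identity is asserted for every scheduling signal, whereas it holds for almost every one, and we determine exactly which. Moreover, no finite record excites all meromorphic coefficients. We therefore admit infinite records as well, and also treat finite records under a prescribed dependency class.

Sections~\ref{sec:problem} and~\ref{sec:prelim} fix the setting. Section~\ref{sec:main} contains the proof and relates it to the statement in \cite{Verhoek}. Section~\ref{sec:finite}, on which the proof does not depend, deals with finite records. Section~\ref{sec:concl} concludes.

\noindent\emph{Notation:} For a signal $z$, let $z_L(k)=\col(z(k),\dots,z(k+L-1))$. For a record on $[1,T]$, the Hankel matrix $\cH_L(z)$ has the columns $z_L(k)$, $1\le k\le T-L+1$. We allow $T=\infty$. The Kronecker product is $\otimes$.

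\section{Problem statement}\label{sec:problem}
\noindent Following \cite{Toth}, a discrete-time LPV system is described by its \emph{behaviour} $\B$. This is a shift-invariant set of pairs $(w,p)$, with scheduling signal $p:\Z\to\PP$ and $w=\col(u,y):\Z\to\R^{\dnw}$. Here $\PP\subseteq\R^{\dnp}$ is open and connected, $\dnw=\dnu+\dny$, and $\dnu,\dny,\dnp\ge1$. The scheduling signals that occur in $\B$ form the set $\B_\PP$. For each of them, $\B_p=\{w\mid(w,p)\in\B\}$ is a linear space, and we put $\BL=\{w_L(1)\mid w\in\B_p\}$.

\noindent\emph{Problem statement:} A trajectory $(\tilde w,\tilde p)\in\B$ is recorded on $[1,T]$, together with any neighbouring samples of $\tilde p$ on which the coefficients depend. Show that sufficient excitation by $(\tilde u,\tilde p)$ allows the laws of $\B$ of length $L$, and the spaces $\BL$, to be read from $\cH_L(\tilde w)$.

\section{LPV behaviours and representations}\label{sec:prelim}
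\subsection{Coefficient functions}
\noindent Let $\cR$ be the field of quotients $g/h$, where $g$ and $h\ne0$ are real-analytic functions of finitely many scheduling samples \cite{Toth}. Evaluating $r\in\cR$ on the samples of $p$ around time $k$ gives $(r\diamond p)(k)$, which we shorten to $r[k]$ when $p$ is clear. This value is \emph{defined} if $r$ has a representation $g/h$ with $h[k]\neq0$. The shift $\sigma$ acts by $(\sigma r)[k]=r[k+1]$.

``Almost every (a.e.) $p$'' refers to independent samples $p(k)$ with a common positive density on $\PP$. The zeros of a nonzero analytic function form a null set. Hence a nonzero $r\in\cR$ is defined and nonzero at all times for a.e.\ $p$.

\subsection{State-space representations}
\noindent Let $A,B,C,D$ be matrices over $\cR$. Throughout, $\B$ consists of the pairs $(w,p)$ for which these matrices are defined at all times and some $x:\Z\to\R^n$ satisfies
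\begin{equation}\label{eq:ss}
\begin{aligned}
x(k+1)&=A[k]x(k)+B[k]u(k),\\
y(k)&=C[k]x(k)+D[k]u(k).
\end{aligned}
\end{equation}
Iterating \eqref{eq:ss} gives, for each $L\ge1$, a matrix $G_L$ over $\cR$ with
\begin{equation}\label{eq:window}
w_L(k)=G_L[k]\,\col(x(k),u_L(k)).
\end{equation}
Its entries are polynomials of degree at most $L$ in the entries of $\sigma^jA,\sigma^jB,\sigma^jC,\sigma^jD$, $0\le j<L$.

\subsection{Reachability and annihilators}
\begin{definition}[Structural reachability \cite{Verhoek}]
Let $M_1=B$ and $M_{i+1}=A\,\sigma^{-1}M_i$. Then \eqref{eq:ss} is \emph{structurally reachable} if $M=[M_1\ \cdots\ M_n]$ has rank $n$ over $\cR$.
\end{definition}
\noindent This is the only part of the minimality assumed in \cite{Verhoek} that we need.

\begin{definition}[Annihilators \cite{Verhoek}]
The set $\N_L$ consists of the rows $r\in\cR^{1\times L\dnw}$ such that, for a.e.\ $p$, we have $r[k]w_L(k)=0$ for all $w\in\B_p$ and all $k$.
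\end{definition}
\noindent We identify a row of $L$ blocks with the polynomial in $\xi$ that has these blocks as coefficients. Then $\N_L$ is the set denoted $\N_\B^{L-1}$ in \cite{Verhoek}.

\section{Main results}\label{sec:main}
\subsection{Trajectories from rest}
\noindent A solution of \eqref{eq:ss} \emph{starts from rest} if $x(k)$ and $u(k)$ vanish for all sufficiently negative $k$. Such solutions suffice to test a law.

\begin{lemma}[Testing from rest]\label{lem:rest}
Let \eqref{eq:ss} be structurally reachable. For a.e.\ $p$, solutions from rest attain every value of $\col(x(1),u_L(1))$. Consequently, the following are equivalent for $r\in\cR^{1\times L\dnw}$:
\begin{enumerate}
\item[(a)] $r\in\N_L$;
\item[(b)] for a.e.\ $p$, $r[1]w_L(1)=0$ on all solutions from rest;
\item[(c)] $rG_L=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x(k)=0$ and $u(k)=0$ for $k\le-n$. Then $x(1)=M[0]\,\col(u(0),\dots,u(1-n))$, where $M[0]$ has rank $n$ for a.e.\ $p$, and the later inputs are free. This proves the first claim. With \eqref{eq:window}, it gives (b)$\Rightarrow$(c). The implication (c)$\Rightarrow$(a) follows from \eqref{eq:window}, and (a)$\Rightarrow$(b) is trivial.
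\end{proof}

\subsection{Fundamental Lemma of LPV systems}
\noindent\emph{1) Kernel, span and PE:} Let $\tilde z$ be $\tilde w$ or $\tilde u$. A row $r$ of $L$ blocks is \emph{defined on the data} if $(r\diamond\tilde p)(k)$ is defined for $1\le k\le T-L+1$. As in \cite{Verhoek}, the \emph{left kernel} $\cK_L(\tilde z)$ of $\cH_L(\tilde z)$ consists of the rows of this kind with
\[
(r\diamond\tilde p)(k)\,\tilde z_L(k)=0,\qquad 1\le k\le T-L+1.
\]
Any row becomes analytic, and so defined on the data, when multiplied by a common denominator.

Assumption~1 of \cite{Verhoek} makes the left kernel and the column span orthogonal complements. Accordingly, the \emph{span} $\cS_p$ of $\cH_L(\tilde w)$ at $p$ is the set of $v\in\R^{L\dnw}$ such that $(r\diamond p)(1)v=0$ for every $r\in\cK_L(\tilde w)$ for which $(r\diamond p)(1)$ is defined.

\begin{definition}[PE]\label{def:pe}
The pair $(\tilde u,\tilde p)$ is \emph{PE of order $N$} if $\cK_N(\tilde u)=\{0\}$.
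\end{definition}
\noindent This is the condition of \cite{Willems} with coefficients in $\cR$. Section~\ref{sec:link} shows that it follows from the PE condition of \cite{Verhoek}.

\smallskip
\noindent\emph{2) The LPV Fundamental Lemma:} Parts (i) and (ii) below are the kernel and span identities of \cite[Thm.~2]{Verhoek}.

\begin{theorem}[LPV Fundamental Lemma]\label{thm:main}
Let \eqref{eq:ss} be structurally reachable, let $(\tilde w,\tilde p)\in\B$, and let $(\tilde u,\tilde p)$ be PE of order $N=L+n$ on $[1,T]$, $T\le\infty$.
\begin{enumerate}
\item[(i)] A row that is defined on the data lies in $\cK_L(\tilde w)$ if and only if it lies in $\N_L$.
\item[(ii)] $\cS_p=\BL$ for a.e.\ $p$. More precisely, equality holds at $p\in\B_\PP$ if and only if $\BL$ has the generic dimension $d=\operatorname{rank}_\cR G_L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $r\in\N_L$, then $rG_L=0$, and \eqref{eq:window} gives $r\in\cK_L(\tilde w)$. Conversely, let $r\in\cK_L(\tilde w)$. Along any solution of \eqref{eq:ss}, consider the residual $e(k)=r[k]w_L(k)$.

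\emph{Step 1: eliminate the state.} For $0\le i\le n$, put $r_i=[\,0_{1\times i\dnw}\ \ \sigma^ir\ \ 0_{1\times(n-i)\dnw}\,]$ and $[\,a_i\ \ b_i\,]=r_iG_N$. By \eqref{eq:window}, whenever $r[k+i]$ is defined,
\[
e(k+i)=r_i[k]w_N(k)=a_i[k]x(k)+b_i[k]u_N(k).
\]
The $n+1$ rows $a_i\in\cR^{1\times n}$ are dependent. So $\sum_{i=0}^mf_ia_i=0$ for some $m\le n$ and $f_i\in\cR$ with $f_m\ne0$. After clearing denominators, the $f_i$ are analytic. With $b=\sum_{i=0}^mf_ib_i$,
\begin{equation}\label{eq:rec}
\sum_{i=0}^mf_i[k]\,e(k+i)=b[k]\,u_N(k).
\end{equation}
On the data, for $1\le k\le T-N+1$, every term is defined and the left side is zero. Thus $b\in\cK_N(\tilde u)$, and PE gives $b=0$.

\emph{Step 2: start from rest.} For a.e.\ $p$, the row $r[k]$ is defined and $f_m[k]\neq0$ for all $k$. On a solution from rest, $e(k)=0$ for all sufficiently negative $k$. Since $b=0$, induction on \eqref{eq:rec} gives $e(k)=0$ for all $k$. By Lemma~\ref{lem:rest}, $r\in\N_L$.

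(ii) Fix $p\in\B_\PP$. By (i), $\cS_p$ is the common null space of the values $r[1]$ of all annihilators defined there, since their denominators can be cleared by a factor that is nonzero at that point. As $\N_L$ is the left kernel of $G_L$,
\begin{equation}\label{eq:chain}
\BL\subseteq\operatorname{im}G_L[1]\subseteq\cS_p .
\end{equation}
Evaluation cannot raise rank, so $\dim\BL\le d\le\dim\cS_p$. Equality of the two spaces therefore requires $\dim\BL=d$.

Suppose that $\dim\BL=d$, which by Lemma~\ref{lem:rest} is true for a.e.\ $p$. Then some $d\times d$ minor of $G_L[1]$ is nonzero. Cramer's rule expresses the other $L\dnw-d$ rows of $G_L$ through the $d$ rows that meet this minor, with coefficients defined at time $1$. These relations are $L\dnw-d$ annihilators whose values at time $1$ are independent. Hence $\dim\cS_p\le d$, and equality holds throughout \eqref{eq:chain}.
\end{proof}

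\begin{remark}
With $\R$ in place of $\cR$, all mention of denominators and null sets can be dropped, and the two steps prove the LTI lemma of \cite{Willems} in state-space form.
\end{remark}

\subsection{The link with the original statement}\label{sec:link}
\noindent Definition~11 of \cite{Verhoek} imposes two conditions on some subinterval of the record. We may take that subinterval to be $[1,T]$, because further columns only shrink the left kernel.

The first condition is full row rank of $\cH_N(\tilde w)$. Read over $\cR$, its restriction to the input rows is already Definition~\ref{def:pe}. The second is that only one minimal kernel representation of degree less than $N$ fits the data. Here a polynomial matrix \emph{fits} if its rows lie in $\cK_N(\tilde w)$. It is \emph{minimal} if it has full row rank over the skew field of fractions of $\cR[\xi]$, where $\xi r=(\sigma r)\xi$. From these conditions, the proof in \cite{Verhoek} draws a bound on the dimension of $\cK_N(\tilde w)$. Either uniqueness or that bound is enough for us, so nothing depends on how the rank condition is read.

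\begin{proposition}[The hypotheses of \cite{Verhoek}]\label{prop:link}
In Theorem~\ref{thm:main}, PE may be replaced by either of the following conditions, the first of which implies PE.
\begin{enumerate}
\item[(U)] A minimal kernel representation $R$ of $\B$ of degree less than $N$ fits the data, and every full row rank matrix of the same size and of degree less than $N$ that fits the data also represents $\B$.
\item[(D)] $\cK_N(\tilde w)$ contains at most $N\dny$ rows that are independent over $\cR$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume (U). Let $s\in\cK_N(\tilde w)$ and let $\rho$ be the first row of $R$. Since $\rho$ is the mean of $\rho+s$ and $\rho-s$, one of these two lies outside the span of the other rows of $R$. Substituting it for $\rho$ gives a full row rank matrix that fits the data. Its rows are therefore annihilators, as is $\rho$, so $s\in\N_N$. If the output coefficients of $s$ are zero, then $sG_N=0$ forces $s=0$. This is PE.

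Assume (D). The left kernel $\N_N$ of $G_N$ contains $N\dnw-(n+N\dnu)=N\dny-n$ independent analytic rows. Together with $r_0,\dots,r_n$, they make $N\dny+1$ rows of $\cK_N(\tilde w)$. Hence a nontrivial combination $\sum_if_ir_i$ lies in $\N_N$. This is \eqref{eq:rec} with zero right side for a.e.\ $p$, and the rest of the proof is unchanged.
\end{proof}

\begin{remark}
The argument for (U) stays within any real vector space of rows that contains the rows of $R$. Taking $s=r_0$, it proves (i) within a dependency class, such as the shifted-affine one, when uniqueness is assumed only in that class. It also shows that (U) comes close to assuming the conclusion. This is why we prefer Definition~\ref{def:pe}, which involves neither the output nor the system.
\end{remark}

\noindent In \cite{Verhoek}, the span identity is claimed for all $p\in\B_\PP$, by appeal to Assumption~1 alone. The exceptions in (ii) do occur.

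\begin{example}
Let $\PP=\R$, $L=1$ and
\[
x(k+1)=u(k),\qquad y(k)=p(k)x(k).
\]
This representation is minimal in the sense of \cite{Verhoek}, and $d=2$. PE data, which exist by Section~\ref{sec:exist}, give $\cK_1(\tilde w)=\{0\}$ and $\cS_p=\R^2$ for every $p$. If $p(1)=0$, however, then $\B_p|_{[1,1]}=\R\times\{0\}$. Any other notion of span that contains the columns of $\cH_1(\tilde w)$ fails here too, since some $\tilde y(k)$ is nonzero.
\end{example}

\section{Fundamental Lemma under finite-dimensional dependence}\label{sec:finite}
\noindent For $T<\infty$, the nonzero row
\[
\textstyle\prod_{j=1}^T\big(p_1-\tilde p_1(j)\big)\,[\,1\ \ 0\ \cdots\ 0\,],
\]
where $p_1$ is the first component of the current scheduling sample, vanishes on the whole record. Thus, over all of $\cR$, a finite record satisfies neither PE, nor (U), nor the kernel identity. The need for a dependency class in practice is noted in \cite{Verhoek}. Step~1 tells us a class that it suffices to excite.

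\subsection{Results for finite records}
\noindent Let $\cF\subset\cR$ be a finite-dimensional real vector space that contains $1$ and the entries of $A,B,C,D$. With $N=L+n$, let $\cG$ be the real span of all products of at most $(n+1)(N+1)$ factors $\sigma^jf$, where $f\in\cF$ and $0\le j<N$. Let the columns $\phi$ and $\psi$ list bases of $\cF$ and $\cG$, with $\phi_1=1$.

\begin{corollary}[Finite records]\label{cor:finite}
Let \eqref{eq:ss} be structurally reachable, let $(\tilde w,\tilde p)\in\B$ with $\phi\diamond\tilde p$ defined at all times, and let $T<\infty$. Suppose that the real matrix with columns
\begin{equation}\label{eq:test}
(\psi\diamond\tilde p)(k)\otimes\tilde u_N(k),\qquad1\le k\le T-N+1,
\end{equation}
has full row rank. Then a row over $\cF$ lies in $\cK_L(\tilde w)$ if and only if it lies in $\N_L$.

If, in addition, $\N_L$ has a basis of rows over $\cF$, then for a.e.\ $p$ a vector $v$ lies in $\BL$ if and only if
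\begin{equation}\label{eq:lift}
\sum_{k=1}^{T-L+1}g_k\,(\phi\diamond\tilde p)(k)\otimes\tilde w_L(k)=(\phi\diamond p)(1)\otimes v
\end{equation}
has a real solution $g$.
\end{corollary}
\begin{proof}
Run Step~1 for a row $r$ over $\cF$. The entries of $a_i$ and $b_i$ are sums of products of at most $N+1$ factors $\sigma^jf$. Take the least $m$ for which $a_0,\dots,a_m$ are dependent. By Cramer's rule, the $f_i$ can be chosen as signed $m\times m$ minors of $\col(a_0,\dots,a_m)$, with $f_0=1$ if $m=0$. They are defined along $\tilde p$, so no denominators need clearing, and $b$ has entries in $\cG$. The rank condition says that $\cK_N(\tilde u)$ contains no nonzero row over $\cG$. Hence $b=0$, and the rest of the proof of (i) applies.

A real row $\eta$ annihilates all the data vectors in \eqref{eq:lift} exactly when $\eta(\phi\otimes I)\in\cK_L(\tilde w)$. Every row over $\cF$ has the form $\eta(\phi\otimes I)$. So \eqref{eq:lift} is solvable exactly when $(r\diamond p)(1)v=0$ for all $r\in\N_L$ over $\cF$. For a.e.\ $p$, these equations hold on the $d$-dimensional space $\BL$, and the assumed basis supplies $L\dnw-d$ independent ones.
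\end{proof}

\noindent The first block of \eqref{eq:lift} reads $v=\cH_L(\tilde w)g$, so $v$ is an actual combination of measured windows. The remaining blocks play the role of the scheduling constraints in the affine predictor of \cite{Abbas}.

\subsection{Existence of exciting data}\label{sec:exist}
\noindent Draw all $\tilde p(k)$, and all $\tilde u(k)$ with $k\ge1$, independently from fixed positive densities, and start the system from rest. Almost surely, the matrices in \eqref{eq:ss} and $\phi$ are defined at all times, and the windows of $(\tilde u,\tilde p)$ of each fixed length are dense. Let $T=\infty$ and $b\in\cK_N(\tilde u)$. After clearing denominators, $b[k]u_N(k)$ is a continuous function of a finite window that vanishes on a dense set. Hence $b=0$, and the record is PE of every order.

As $T$ grows, the left kernels of the matrices in \eqref{eq:test} form a decreasing chain of finite-dimensional spaces. We have just shown that their intersection is zero. So, almost surely, the rank condition of Corollary~\ref{cor:finite} holds for some finite $T$.

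\section{Conclusions and future work}\label{sec:concl}
\noindent For structurally reachable LPV systems with meromorphic dependence, the kernel identity of the Fundamental Lemma follows from PE by one linear dependence and one induction. The span identity then holds exactly at the scheduling signals where the behaviour has its generic dimension. For finite-dimensional dependency classes, the same argument gives a sufficient test on a finite input and scheduling record. The class $\cG$ in that test is large, and we have not determined how far it can be reduced.

\end{document}
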